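# The True Prior Is Too Narrow: Exact Regret Exponents for Thompson Sampling with Stagewise Q\*-Priors in Finite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Chen and Chen (2025) evaluate meta-reinforcement learning against a meta-oracle that runs Thompson sampling with the true Gaussian prior of each stage's optimal $Q$-function. They state that this oracle has regret $\tilde O(\sqrt N)$ over $N$ episodes. We show that its worst-case Bayes regret exponent in tabular MDPs of horizon $H$ is exactly $1-1/H$, already with three states and two actions per stage. More generally, let $\kappa\in[1,H]$ be the top eigenvalue of the correlation matrix across stages, and multiply the prior covariances by $\gamma$. For jointly Gaussian tasks with a common transition kernel, the worst-case exponent is exactly $(1-\gamma/\kappa)^+$. Widening by $H/2$ is therefore necessary and sufficient for exponent $1/2$. It follows that meta-regret over $K$ tasks can be as low as $-KN^{1-1/H-\varepsilon}$, that this exponent is optimal, and that a policy sharing nothing across tasks attains it. With two linear features, the oracle can have linear Bayes regret even for $H=2$ and independent stages.

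## 1. Introduction

A guarantee for meta-learning usually compares the learner with an agent that is told the prior. In bandits that agent performs exact posterior sampling, and its Bayes regret is known to be small. Zhou, Chen and Chen (2025), henceforth ZCC, carry this program to finite-horizon MDPs. They place a Gaussian prior $\mathcal N(\theta_h^*,\Sigma_h^*)$ on the parameters of $Q_h^*$ at each stage, and their meta-oracle runs randomized least-squares value iteration (RLSVI) with these priors. Their Theorem 1 gives the oracle regret $\tilde O(H^3S^{3/2}\sqrt{AN})$ per task, and they interpret this as the best that knowledge of the prior allows.

We determine how far the oracle can be improved upon. The model specifies one marginal per stage, and the sampler draws fresh noise at each stage. Optimal values at different stages, however, are naturally dependent: along a chain with a single terminal reward they are all equal.

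This mismatch changes the regret exponent. Suppose that $H$ perfectly correlated values, one per stage, all lie $t$ standard deviations above their means. Such a task occurs with probability about $e^{-t^2/2}$. The sampler imagines it with probability about $e^{-Ht^2/2}$. Setting $N=e^{Ht^2/2}$ suggests that a fraction $N^{-1/H}$ of tasks is still unsolved after $N$ episodes. We prove that this can happen and that nothing worse can.

**Challenges.** The heuristic needs a history in which all $H$ values are poorly known, yet each has the same influence on one decision. Influence travels only through well-visited states, and visits normally remove the uncertainty. Such a history must arise at negligible cost in probability, and it must survive both the oracle's warm-up and its growing noise parameter. For the upper bound, the standard analysis divides by a probability of optimism, whose reciprocal here can be heavy-tailed.

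**Our Contributions.**

- **An exact exponent.** We prove matching bounds with exponent $(1-\gamma/\kappa)^+$ (Theorems 1 and 2). They cover the warm-up and the noise schedule of ZCC, as well as a noise parameter equal to the true variance.
- **The necessary amount of widening.** In the worst case, exponent $1/2$ requires $\gamma\ge H/2$ and exponent $0$ requires $\gamma\ge H$. Both amounts suffice.
- **The optimal improvement in meta-regret.** Prior-independent RLSVI can beat the oracle by $N^{1-1/H-\varepsilon}$ per task, and no policy achieves a larger exponent (Corollary 1).
- **Linear regret with features.** Outside the tabular case, the oracle can fail forever on a fixed three-state problem (Theorem 3).

### 1.1 Related Work and Our Distinctions

**Posterior sampling and randomized value functions.** Exact posterior sampling has $\tilde O(\sqrt N)$ Bayes regret in tabular MDPs (Osband et al. 2013; see Goo and Hong 2026 for recent minimax results). RLSVI has $\tilde O(\sqrt N)$ guarantees when its prior and noise are tuned for optimism (Osband et al. 2016, 2019, Russo 2019, Agrawal et al. 2021). Our upper bound borrows the optimism argument of Agrawal and Goyal (2013), the independent second sample of Russo (2019), and a second-moment comparison in the spirit of Hamidi and Bayati (2020b). *We give the sampler the true marginals of $Q^*$ and find that the rate changes.*

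**Misspecified Thompson sampling.** Rare underestimation can cause polynomial expected regret in bandits (Honda and Takemura 2014), with exponents governed by variance ratios (Fan and Glynn 2021). Liu and Li (2016) and Simchowitz et al. (2021) quantify sensitivity to the prior. Closest to our mechanism, Hamidi and Bayati (2020a) show that a mismatched prior, including one that ignores a common factor, can stall linear Thompson sampling for a time exponential in the dimension. Zhang and Combes (2021) likewise exploit the concentration of sums of independent samples. *In our result the dimension is fixed, every stagewise prior is correct, and the exponent is determined exactly by the dependence across stages.*

**Learned priors and widening.** Kveton et al. (2021) learn priors across bandit tasks. Bastani et al. (2022) introduced widening to absorb error in an estimated covariance, and ZCC use it for the same purpose. *We show that widening is needed in RL even when there is no estimation error.*

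**Linear value functions.** Zanette et al. (2020) analyze RLSVI under low-rank dynamics. Weisz et al. (2021) prove lower bounds, exponential in the dimension or horizon, when only $Q^*$ is linear. *Our example with features has constant size, and its failure is permanent.*

## 2. Problem Formulation with Stagewise Q\*-Priors

### 2.1 Model Setup

A task is an MDP of horizon $H$ with at most $S$ states per stage and at most $A$ actions per state. A *cell* is an available triple $i=(h,s,a)$. Tasks are i.i.d. and satisfy
$$Q_h^*=\Phi_h\theta_h,\qquad \theta_h\sim\mathcal N(\theta_h^*,\Sigma_h^*),\qquad \Sigma_h^*\succ0 .$$
The model is *tabular* if $\Phi_h=I$.

ZCC also take rewards in $[0,1]$, which is incompatible with a nondegenerate Gaussian $Q^*$. We keep the Gaussian prior and use the following condition, which includes the Gaussian likelihood from which their algorithm is derived.

**Assumption 1 (Noise).** Given the task, visits to a cell produce i.i.d. pairs $(r,s')$. The error $\xi=r+V_{h+1}^*(s')-Q_h^*(s,a)$ satisfies $\mathbb E e^{u\xi}\le e^{u^2/2}$ for all real $u$.

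Any transition kernel and any $\theta$ define such a task. Take $\theta_{H+1}=0$ and
$$r=\Phi_h(s,a)\theta_h-\max_{a'}\Phi_{h+1}(s',a')\theta_{h+1}+\xi,\qquad \xi\sim\mathcal N(0,1).\tag{1}$$
Our examples have this form.

Let $x_h=(\Sigma_h^*)^{-1/2}(\theta_h-\theta_h^*)$ and $x=(x_1,\dots,x_H)$. The *dependence index* of the task distribution is
$$\kappa=\inf\{c>0:\ \mathbb E\exp(\|x\|^2/2c)<\infty\}.$$
We always have $\kappa\ge1$, with equality for independent stages, and Hölder's inequality gives $\kappa\le H$.

A task distribution is *regular* if $x$ is jointly Gaussian and all tasks share their transition kernel and initial distribution. In that case $\kappa=\lambda_{\max}(\operatorname{Cov}x)$.

### 2.2 The Meta-Oracle and Its Widened Versions

The algorithm TSRL takes priors $(\mu_h,\Gamma_h)$ with $\Gamma_h\succ0$. Write $\phi_{jh}=\Phi_h(s_{jh},a_{jh})^\top$. In episode $n$, for $h=H,\dots,1$, it computes
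$$\Lambda_h=\Gamma_h^{-1}+\frac1{\beta_n}\sum_{j<n}\phi_{jh}\phi_{jh}^\top,$$
$$\tilde\theta_h=\Lambda_h^{-1}\Big(\Gamma_h^{-1}\mu_h+\frac1{\beta_n}\sum_{j<n}\phi_{jh}\big(r_{jh}+\tilde V_{h+1}(s_{j,h+1})\big)\Big)+\Lambda_h^{-1/2}Z_{nh}.\tag{2}$$
Here $Z_n=(Z_{nh})_h$ is a fresh standard normal vector, $\tilde Q_h=\Phi_h\tilde\theta_h$, $\tilde V_h=\max_a\tilde Q_h$ and $\tilde V_{H+1}=0$. The algorithm then acts greedily with respect to $\tilde Q$.

The targets in (2) use the current sample, as in RLSVI and in the proofs of ZCC. Their Section 5.1 prints the index of the past episode instead.

TSRL$^+$ first uses the prior $(0,\lambda^{-1}I)$, until every matrix $\sum_j\phi_{jh}\phi_{jh}^\top$ has least eigenvalue at least $\lambda_e$. A *tuning* consists of $\lambda>0$, $\lambda_e\ge0$ and a schedule
$$\beta_n=b_0+b_1\log n,\qquad b_0\ge1,\quad b_1\ge0 .$$
This includes the schedule in ZCC's Theorem 4 and the calibrated choice $\beta_n=1$. Taking $\lambda_e=0$ removes the warm-up.

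For $\gamma\ge1$, let $\mathsf O_\gamma$ be TSRL$^+$ with priors $(\theta_h^*,\gamma\Sigma_h^*)$. The meta-oracle is $\mathsf O_1$.

## 3. Theory: Regret of the Meta-Oracle

**Regret and meta-regret.** The Bayes regret on one task is
$$\mathrm{BR}_N=\mathbb E\sum_{n\le N}\sum_{h\le H}\big(V_h^*(s_{nh})-Q_h^*(s_{nh},a_{nh})\big).$$
The meta-regret $\mathcal R_{K,N}$ of a policy is its total Bayes regret over $K$ tasks minus $K\,\mathrm{BR}_N(\mathsf O_1)$. In every statement below, the task distribution is fixed as $N\to\infty$.

**Theorem 1 (Lower bound).** *Fix $H\ge2$, $\kappa\in[1,H]$, $\gamma\ge1$, $\varepsilon>0$ and a tuning. There is a regular tabular task distribution with dependence index $\kappa$, $S=3$ and $A=2$ such that, for all sufficiently large $N$,*
$$\mathrm{BR}_N(\mathsf O_\gamma)\ge N^{1-\gamma/\kappa-\varepsilon}.$$
*It has $\theta_h^*=0$ and diagonal covariances with $\gamma\Sigma_h^*\preceq\min\{1,1/(\lambda H)\}I$.*

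**Theorem 2 (Upper bound).** *Fix a tabular task distribution satisfying Assumption 1, with dependence index $\kappa$. Run TSRL$^+$ with any means $\mu_h$ and any $\Gamma_h\succeq\gamma\Sigma_h^*$. Suppose the warm-up is conservative, meaning that $\lambda_e=0$ or that $\lambda^{-1}I\succeq\gamma\Sigma_h^*$ for all $h$. Then*
$$\mathrm{BR}_N\le N^{\max\{1/2,\ 1-\gamma/\kappa\}+o(1)}.$$
*If the distribution is regular, then $\mathrm{BR}_N\le N^{(1-\gamma/\kappa)^++o(1)}$.*

The proofs are in Appendices A and B. With a conservative warm-up, the supremum of the regret exponent over regular tabular distributions is thus $(1-\gamma/H)^+$. For the meta-oracle it is $1/2$ when $H=2$ and $2/3$ when $H=3$, and it tends to $1$ as $H$ grows.

In particular, the $\sqrt N$ rate of ZCC's Theorems 1 and 4 does not hold for Bayes regret in the Gaussian model when $H\ge3$. The tasks responsible have mean rewards of size only $O(\sqrt{\log N})$. Their optimism argument needs an upper bound on $\beta_n/\sigma^2$, where $\sigma^2$ is a prior variance, whereas their Assumption 3 bounds the reciprocal.

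**Corollary 1 (Optimal improvement over the oracle).** *Fix $H\ge2$ and a tuning. Consider tabular task distributions that satisfy Assumption 1 and for which the oracle's warm-up is conservative.*

1. *For each such distribution, every policy has $\mathcal R_{K,N}\ge-KN^{1-1/H+o(1)}$.*
2. *For each $\varepsilon\in(0,1/2)$, there is such a distribution on which RLSVI with prior $(0,\lambda^{-1}I)$, run separately on each task, has $\mathcal R_{K,N}\le-KN^{1-1/H-\varepsilon}$ for all $K$ and all large $N$.*

*Proof.* Bayes regret is nonnegative, so the first part follows from Theorem 2. For the second, apply Theorem 1 with $\gamma=1$, $\kappa=H$ and $\varepsilon/2$. On that instance $\lambda^{-1}I\succeq H\Sigma_h^*$, so RLSVI has Bayes regret at most $N^{o(1)}$ by Theorem 2. ∎

ZCC observe in simulations that their widened learner slightly outperforms the oracle. Theorems 1 and 2 show that a gain from widening can be polynomially large.

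Our last result shows that Theorem 2 has no analogue for general features.

**Theorem 3 (Linear features).** *There is a regular task distribution with $H=2$, $S=3$, $A=2$, deterministic transitions, two features per stage and $(\theta_1,\theta_2)\sim\mathcal N(0,I_4)$ with the following property. For every choice of priors $(\mu_h,\Gamma_h)$ and every tuning, TSRL$^+$ has $\liminf_N\mathrm{BR}_N/N>0$. Its expected regret is also linear on a single realizable MDP with these features and deterministic rewards in $[0,1]$.*

The proof is in Appendix C. The last sentence contradicts ZCC's Theorem 1 under its stated Assumptions 1–2, even with bounded rewards. Their separate warm-up condition $\lambda_{\min}(\Phi_h(s,a)^\top\Phi_h(s,a))>0$ concerns a matrix of rank at most one, so it can hold only with a single feature.

## 4. Details about the Hard Instances

### 4.1 The Tabular Instance

Put $k=H-1$ and $\tau^2=\min\{1,1/(\lambda H)\}$, and let $\delta>0$ be small. The transitions are as follows.

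- An episode starts at a *side* state with probability $\delta^5$, and at the *root* otherwise. The root has two actions, *enter* and *safe*.
- The safe action and the side state both lead to a *relay* state at stage 2.
- From enter (at $h=1$), or from the *spine* state at stage $h$, the next state is a *fork* with probability $1/(H-h)$ and the spine otherwise. The stage of the fork is thus uniform on $\{2,\dots,H\}$.
- Each fork has two actions, *leaf* and *exit*. These actions and the relay lead to a *sink*, where the episode remains.

States other than the root and the forks have one action. Rewards are given by (1), with $\theta(i)\sim\mathcal N(0,\sigma_i^2/\gamma)$. The algorithm $\mathsf O_\gamma$ therefore uses prior variance $\sigma_i^2$.

| Cell | Stages | $\sigma_i$ | Target value $v_i$ |
|---|---|---|---|
| enter | $1$ | $k\delta^3$ | $k\delta^3t$ |
| safe | $1$ | $\tau$ | $k\delta^3t-3$ |
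| side | $1$ | $\tau$ | $0$ |
| relay | $2$ | $\sqrt\delta$ | $8\delta t$ |
| spine | $2,\dots,H-1$ | $\tau$ | $\delta t$ |
| leaf | $2,\dots,H$ | $\delta$ | $\delta t$ |
| exit | $2,\dots,H$ | $\tau$ | $\delta^2t$ |
| sink | $3,\dots,H$ | $\delta^4$ | $0$ |

Enter and the $k$ leaves are the *special* cells. They are jointly Gaussian with pairwise correlation $(\kappa-1)/(H-1)$. Every other coordinate is independent of the rest. Each stage contains one special cell, so each $\Sigma_h^*$ is diagonal and the dependence index is $\kappa$.

The last column is used only in the proof, where it describes a rare task. On that task the relay initially makes the safe action look bad. The agent therefore learns the spine, while always taking the exits. A short run of side states then corrects the relay, just when enter and each leaf have equal influence on the decision at the root. From then on, entering requires a joint fluctuation of the $H$ special samples.

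### 4.2 The Instance with Features

Let the states be $\{-1,0,1\}$ and the actions $\{0,1\}$. The initial state is uniform, and $s_2=a_1s_1$. For $s=\pm1$ set
$$\Phi_1(s,1)=(s,0),\qquad\Phi_1(s,0)=(2s,1),\qquad\Phi_2(s,a)=(as,0).$$
At state $0$ set $\Phi_1(0,a)=(0,2)$ and $\Phi_2(0,a)=(0,1)$. Rewards are given by (1).

When the sample is optimistic about the untested action at one second-stage state, the first-stage regression sends the agent toward the opposite state. The uncertainty keeps affecting decisions and is never resolved.

## 5. Conclusion

Correct stagewise priors on $Q^*$ do not give Thompson sampling its usual regret. In tabular problems the worst-case exponent is $1-1/H$, and widening by $\gamma$ changes it to exactly $(1-\gamma/H)^+$ on regular distributions. With general features, no fixed widening restores sublinear regret. Our statements are asymptotic in $N$, and the constants have not been optimized. The sharp dependence on $S$ and $A$ at moderate $N$ remains open.

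# Appendix

Draw each cell's outcomes in advance, so that its $j$th visit has noise $\xi_{ij}$. Define
$$U_i=\max_{1\le l\le N}l^{-1/2}\Big|\sum_{j\le l}\xi_{ij}\Big|.$$
These variables are independent given the task. Applying the sub-Gaussian maximal inequality to each block $\rho^j\le l<\rho^{j+1}$ gives, for every $\rho>1$,
$$\mathbb P(U_i\ge u\mid\text{task})\le2(1+\log_\rho N)\,e^{-u^2/2\rho}.\tag{3}$$

## A. Proof of Theorem 1

We use the instance of Section 4.1. Constants $C$ may depend on $H,\gamma,\kappa$ and the tuning, but not on $\delta$ or $N$. Constants in $O(\cdot)$ may also depend on $\delta$. We first take $\delta$ small and then $N$ large.

Define $t$ by
$$2\log N=(1-\sqrt\delta)Ht^2.$$
Let $\ell=\max\{1,\lceil\lambda_e\rceil\}$ and $n_0=2H\ell$. Let $m$ be the least multiple of $k$ with $m\ge\beta_N/\delta^4$, and put $m'=m+\lceil t\rceil$. Then $n_0<m<m'=O(t^2)$.

### A.1 A Rare Event

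Draw in advance an i.i.d. list of fork stages, one for each play of enter. The parameter $\theta$, the initial states, this list, the noises and the vectors $Z_n$ are mutually independent.

A *round* is a fixed sequence of $2H$ episodes that uses every leaf, every exit, the safe action and the side state once each. A round visits every cell. Consider the following events.

- **(E1)** $|\theta(i)-v_i|\le1$ for every cell.
- **(E2)** $U_i\le\sqrt t$ for every cell.
- **(E3)** The first $n_0$ episodes consist of $\ell$ rounds.
- **(E4)** Each fork stage occurs $m/k$ times among the first $m$ entries of the list.
- **(E5)** Episodes in $(n_0,m]$ start at the root, and those in $(m,m']$ start at the side state. In each of $(m',t^3]$ and $(t^3,N]$, at least half start at the root.
- **(E6)** $\|Z_n\|^2\le2\log n+t$ for $n_0<n\le N$.

**Lemma 1.** *These events hold together with probability at least $\exp\big(-\frac{\gamma H}{2\kappa}t^2-C\delta t^2\big)$.*

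*Proof.* In (E1), each standardized special coordinate must lie in a fixed-width interval around $\sqrt\gamma\,t$. The average of these coordinates is $\mathcal N(0,\kappa/H)$ and is independent of their deviations from it. This part of (E1) therefore has probability at least $\exp(-\gamma Ht^2/2\kappa-O(t))$. Every other cell has $v_i^2/\sigma_i^2\le C\delta t^2$, so the remaining coordinates contribute a factor of at least $e^{-C\delta t^2}$.

Event (E2) has probability tending to one by (3). So does (E6). Indeed, $\mathbb P(\chi_d^2\ge y)\le Cy^{d/2}e^{-y/2}$ for $y\ge1$, so a union bound over $n$ gives a polynomial in $t$ times $e^{-t/2}$.

The balanced outcome is a mode of the uniform multinomial distribution. Hence the fork list agrees with (E3) and (E4) with probability at least $k^{-n_0}(m+1)^{-k}$. The initial states agree with (E3) and (E5) with probability at least
$$\tfrac12\,\delta^{5(n_0+\lceil t\rceil)}(1-\delta^5)^m\ge e^{-C\delta t^2},$$
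because $\delta^5m\le C\delta\beta_N\le C\delta t^2$.

Condition on all of the above. It remains to choose $Z_1,\dots,Z_{n_0}$ so that the actions agree with (E3). Rewards in these episodes have absolute value at most $C\delta t$. Under either the warm-up prior or the final prior, each sample equals an average target multiplied by a number in $[0,1]$, plus Gaussian noise. The standard deviation of that noise is at most $C$, and at safe and exit cells it is at least $1/C$.

In each episode, restrict all coordinates of $Z_n$ to $[-1,1]$, except those of safe and of the exit at the planned fork, if there is one. Put the exit coordinate in $\pm[C_1\delta t,C_1\delta t+1]$, and the safe coordinate in $\pm[C_2\delta t,C_2\delta t+1]$. For large enough $C_1$ and then $C_2$, the two signs dictate the actions at the fork and at the root. Over $n_0$ episodes these restrictions have probability at least $e^{-C\delta^2t^2}$. ∎

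### A.2 Dynamics on the Rare Event

Assume (E1)–(E6). By (E3), the warm-up is over after $n_0$ episodes. In a later episode $n$, let $l_i\ge1$ be the visit count of cell $i$ and $\hat P_i$ its empirical transition law. Put
$$w_i=\frac{l_i\sigma_i^2}{l_i\sigma_i^2+\beta_n},\qquad \hat\sigma_i=\sigma_i\sqrt{1-w_i}\le\min\Big\{\sigma_i,\sqrt{\beta_n/l_i}\Big\}.$$
By (1), (2), (E1) and (E2),
$$\tilde Q(i)=w_i\big(v_i-v_i'+\hat P_i\tilde V\big)+\hat\sigma_iZ_n(i)+O(\sqrt t).\tag{4}$$
Here $v_i'$ is the target value of the successor states. It equals $\delta t$ for enter and the spine, $8\delta t$ for safe and side, and $0$ otherwise.

**Lemma 2.** *No leaf is played in episodes $(n_0,t^3]$. Enter is played $m_e\in[(1-C\delta^4)m,\,m]$ times in the first $m$ episodes, and never in $(m,t^3]$.*

*Proof.* For $n_0<n\le t^3$ we have $\|Z_n\|=O(\sqrt t)$ and $\beta_n=O(\log t)$. In particular, the sampled sink values are $O(\sqrt t)$.

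As long as each leaf has count $\ell$, we have $w_{\rm leaf}\le\ell\delta^2/\beta_n$, while $w_{\rm exit}\ge\tau^2/(2\beta_n)$. At every fork, therefore,
$$\tilde Q(\text{exit})-\tilde Q(\text{leaf})\ge(\tau^2/2-\ell\delta)\,\delta^2t/\beta_n-O(\sqrt t)>0 .$$
This proves the first claim by induction. It also places the sampled values of the forks, and hence those of the spine, in $[-O(\sqrt t),\ \delta^2t+O(\sqrt t)]$. Thus
$$-\delta t-O(\sqrt t)\le\tilde Q(\text{enter})\le-\tfrac12w_{\rm enter}\,\delta t+O(\sqrt t).\tag{5}$$

Next consider $n_0<n\le m$. We show by induction that $l_{\rm safe}\le\ell+1+\beta_n/\tau^2$. Since $\beta_n$ is nondecreasing, it suffices to show that safe is not played when this bound holds and $l_{\rm safe}\ge\beta_n/\tau^2$. In that case $w_{\rm safe}\ge1/2$. Also $l_{\rm relay}=l_{\rm safe}+\ell\le C\beta_n$, so $w_{\rm relay}\le C\delta\le1/2$. By (4),
$$\tilde Q(\text{safe})\le\tfrac12(k\delta^3t-4\delta t)+O(\sqrt t),$$
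which is below the lower bound in (5). So all but $C\beta_N\le C\delta^4m$ of the first $m$ episodes play enter.

The root does not occur in $(m,m']$. For $m'<n\le t^3$ the relay has count at least $t$, so $1-w_{\rm relay}=O(t^{-1}\log t)$. This gives $\tilde Q(\text{safe})\ge-O(\sqrt t)$. On the other hand, $m_e\sigma_{\rm enter}^2/\beta_n\ge\delta^2/2$, so $w_{\rm enter}\ge\delta^2/4$. By (5), safe is preferred. ∎

**Lemma 3.** *Enter is never played in episodes $(t^3,N]$.*

*Proof.* Suppose the claim holds before episode $n$. By (E6), $\|Z_n\|\le Ct$. The sampled sink values therefore have absolute value at most $C\delta^4t$.

By Lemma 2 and (E5), safe and relay have counts at least $t^3/4$. Since $\beta_n=O(t^2)$, both have $1-w_i=O(1/t)$ and $\hat\sigma_i=O(t^{-1/2})$. Equation (4) gives
$$\tilde Q(\text{safe})\ge k\delta^3t-C\delta^4t.\tag{6}$$

By Lemma 2 and (E4), each fork has been reached between $m/k-C\delta^4m$ and $m/k$ times. Exit and spine cells thus have counts at least $m/(2k)$, and so $\hat\sigma_i\le C\delta^2$. Leaves have $w_i\le\ell\delta^2$. It follows that
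$$\tilde V(\text{fork}_h)\le\delta|Z_n(\text{leaf}_h)|+C\delta^2t.$$

Substitute these nonnegative bounds backward along the spine, using $w_i\le1$ and $v_i=v_i'$ there. The product of the empirical transition probabilities leading to a fork equals the fraction of plays of enter that reached it. That fraction is at most $(1+C\delta^4)/k$. Hence
$$\hat P_{\rm enter}\tilde V\le\frac\delta k\sum_{h=2}^H|Z_n(\text{leaf}_h)|+C\delta^2t .$$

Put $\mathsf a=k\delta^3$ and $\mathsf b=w_{\rm enter}\delta/k$. Combining the last display with (4) and (6), and applying Cauchy–Schwarz,
$$\begin{aligned}\tilde Q(\text{enter})-\tilde Q(\text{safe})&\le\mathsf a|Z_n(\text{enter})|+\mathsf b\sum_h|Z_n(\text{leaf}_h)|-(1-C\delta)(\mathsf a+k\mathsf b)t\\&\le\sqrt{\mathsf a^2+k\mathsf b^2}\,\|Z_n\|-(1-C\delta)(\mathsf a+k\mathsf b)t .\end{aligned}$$

Let $u=\beta_n/\beta_N\in(0,1]$. The choice of $m$ ensures that
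$$\mathsf a/\mathsf b=k^2\delta^2+\beta_n/(m_e\delta^4)$$
is within $C\delta$ of $u$. Entering therefore requires
$$\|Z_n\|^2\ge(1-C\delta)\frac{(u+k)^2}{u^2+k}\,t^2\ge(1-C\delta)(u+k)\,t^2 .$$
The form of the schedule gives $\log n\le u\log N$, and also $uH\le u+k$. So (E6) implies
$$\|Z_n\|^2\le(1-\sqrt\delta)(u+k)t^2+t.$$
The two bounds are incompatible for small $\delta$ and large $t$. ∎

### A.3 Completing the Proof

On (E1)–(E6), safe is played at least $N/3$ times, and each play has gap at least $1$. By Lemma 1,
$$\mathrm{BR}_N(\mathsf O_\gamma)\ge\frac N3\exp\Big(-\frac{\gamma H}{2\kappa}t^2-C\delta t^2\Big)\ge\frac13N^{\,1-(\gamma/\kappa+C\delta)/(1-\sqrt\delta)} .$$
Choosing $\delta$ small in terms of $\varepsilon$ proves the theorem. The instance depends on $\delta$ but not on $N$. ∎

On (E1), the possible successors of any cell have optimal values within $2$ of each other. The proof is therefore unchanged if the continuation value in (1) is replaced by its mean, which makes rewards independent of the next state.

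## B. Proof of Theorem 2

Constants $c,C>0$ may now depend on everything except $N$ and the realized task. The symbol $\mathsf L$ denotes a quantity of the form $C(\log N)^C$. Write $\mathbb P_n,\mathbb E_n$ for conditioning on the task and the first $n-1$ episodes. Define
$$R_h^2=\|x_h\|^2/\gamma+\sum_{i\text{ at stage }h}U_i^2,\qquad R^2=\sum_hR_h^2.$$
Inequalities below that involve $R$ hold pathwise. They use $U_i$ only to bound noise sums already observed.

### B.1 The Probability of Optimism

Fix an episode $n$ and a stage $h$. The prior $(\mu,\Gamma)$ in force is one of two fixed priors, and $\Gamma\succeq\gamma\Sigma_h^*$ in either case.

Let $L=\operatorname{diag}(l_i)$ contain the visit counts and $\Xi$ the noise sums. Let $\hat P$ be the empirical kernel, with zero rows at unvisited cells. With $W=I+L/\beta_n$, we have $cW\preceq\Lambda_h\preceq CW$. Put
$$D_h=\tilde V_h-V_h^*,\qquad\eta_h=\tilde\theta_h-\theta_h-\hat PD_{h+1}.$$
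Each regression target equals $\theta(i)+\xi+D_{h+1}(s')$, so (2) becomes
$$\Lambda_h\eta_h=\Gamma^{-1}y+\Xi/\beta_n+\Lambda_h^{1/2}Z_{nh},\qquad y=\mu-\theta_h-\hat PD_{h+1}.$$
For any vector $v$, Cauchy–Schwarz and $\beta_n\ge1$ give
$$v^\top(\Gamma^{-1}y+\Xi/\beta_n)\le\|v\|_{\Lambda_h}\Big(\|y\|_{\Gamma^{-1}}^2+\sum_{i\text{ at stage }h}U_i^2\Big)^{1/2}.$$
Consequently
$$\|\Lambda_h^{1/2}\eta_h-Z_{nh}\|\le R_h+C(1+\|D_{h+1}\|_\infty).\tag{7}$$
The coefficient $1$ on $R_h$ is what makes the final exponent sharp.

**Lemma 4.** *For every $n\le N$,*
$$\mathbb P_n(D_1\ge0\text{ at all states})\ge p:=c\,e^{-(R+C)^2/2}.$$

*Proof.* Let $B_h=\{\eta:0\le\eta_i\le W_{ii}^{-1/2}\text{ for all }i\}$. The set $\Lambda_h^{1/2}B_h$ has volume at least $c$ and lies in the centered ball of radius $C$.

If $\eta_j\in B_j$ for all $j>h$, then $0\le D_{h+1}\le H$ by backward induction. Given such later samples, (7) shows that $\Lambda_h^{1/2}\eta_h$ is normal with identity covariance and mean of norm at most $R_h+C$. So $\eta_h\in B_h$ with conditional probability at least $ce^{-(R_h+C)^2/2}$. Multiply over $h$ and use $\sum_h(R_h+C)^2\le(R+C\sqrt H)^2$. ∎

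### B.2 Squared Regret

Let $\pi$ be the greedy policy in episode $n$, with occupancy measure $d^\pi$ on cells and value $J^\pi$. Let $J^*$ be the optimal value. Then
$$\Delta_n:=J^*-J^\pi=\sum_{i=(h,s,a)}d^\pi(i)\big(V_h^*(s)-Q_h^*(s,a)\big)\le C(1+\|x\|).\tag{8}$$

**Lemma 5.** *Outside an event whose probability decays faster than every power of $N$, we have $R\le\log N$ and $\sum_{n\le N}\mathbb E_n\Delta_n^2\le\mathsf L/p$.*

*Proof.* By (3), Gaussian tails and Hoeffding's inequality, we may assume that $R\le\log N$ and that
$$\|\hat P_i-P_i\|_1\le(\log N)/\sqrt{1+l_i}$$
for all cells and all counts up to $N$.

Backward induction in (7) bounds both $\|D_h\|_\infty$ and $\|\Lambda_h^{1/2}\eta_h\|$ by $C(1+R+\|Z_n\|)$. The residual $e_h=\eta_h+(\hat P-P)D_{h+1}$ therefore satisfies
$$|e(i)|\le\mathsf L\,(1+\|Z_n\|)/\sqrt{1+l_i}.\tag{9}$$

The sample $\tilde\theta$ is the optimal $Q$-function of the true MDP with $e$ added to its mean rewards. Its initial value is thus
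$$\tilde J=\max_{\bar\pi}\big(J^{\bar\pi}+\langle d^{\bar\pi},e\rangle\big)=J^\pi+\langle d^\pi,e\rangle.$$
Take a conditionally independent copy of the sample, marked by primes. When $D_1'\ge0$, we have
$$J^*-\tilde J\le\tilde J'-\tilde J\le\langle d^{\pi'},e'-e\rangle,$$
and so
$$0\le\Delta_n\le\langle d^\pi,|e|\rangle+\langle d^{\pi'},|e|+|e'|\rangle .$$
The event $D_1'\ge0$ is conditionally independent of $\Delta_n$. Square the last display on this event and take expectations. Lemma 4, (9) and Cauchy–Schwarz give
$$p\,\mathbb E_n\Delta_n^2\le\mathsf L\,(\mathbb E_n\omega_n+1/N),\qquad\omega_n=\sum_h\frac1{1+l_{(h,s_{nh},a_{nh})}} .$$
The term $1/N$ covers the event that either normal vector has norm above $\log N$.

Summing harmonic series gives $\sum_n\omega_n\le HSA(1+\log N)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{j\le n}\big(\mathbb E_j\omega_j/2-\omega_j\big)/H\Big)$$
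is a supermartingale. By Markov's inequality, $\sum_n\mathbb E_n\omega_n\le\log^2N$ outside an event of the required probability. Summing over $n$ finishes the proof. ∎

### B.3 Averaging over Tasks

By (8) and Cauchy–Schwarz, the exceptional event of Lemma 5 contributes $o(1)$ to $\mathrm{BR}_N=\mathbb E\sum_n\mathbb E_n\Delta_n$.

Fix $0<\alpha<\alpha'<\min\{1,\gamma/\kappa\}$. We have $p^{-\alpha}\le Ce^{\alpha'R^2/2}$. Using (3) with $\rho<1/\alpha'$, together with the conditional independence of the $U_i$,
$$\mathbb E[p^{-\alpha}\mid\text{task}]\le\mathsf L\,e^{\alpha'\|x\|^2/2\gamma}.\tag{10}$$
The right side is integrable because $\gamma/\alpha'>\kappa$.

If $\alpha\le1/2$, then outside the exceptional event
$$\sum_n\mathbb E_n\Delta_n\le\mathsf L\min\big\{N,\sqrt{N/p}\big\}\le\mathsf L\,N^{1-\alpha}p^{-\alpha}.$$
So $\mathrm{BR}_N\le\mathsf LN^{1-\alpha}$. Letting $\alpha$ increase to $\min\{1/2,\gamma/\kappa\}$ proves the first claim.

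Now suppose that the distribution is regular and $\alpha>1/2$. Let $g$ be the minimum of $|\theta_h(s,a)-\theta_h(s,a')|$ over stages, states and distinct actions. The kernel is fixed and there are finitely many deterministic policies, so positive occupancies are bounded below. By (8), each $\Delta_n$ is either zero or at least $cg$. Jensen's inequality and Lemma 5 give
$$\sum_n\mathbb E_n\Delta_n\le(cg)^{1-2\alpha}\sum_n\mathbb E_n\Delta_n^{2\alpha}\le\mathsf L\,g^{1-2\alpha}N^{1-\alpha}p^{-\alpha}.$$

By (10), it remains to show that $\mathbb E\big[g^{1-2\alpha}e^{\alpha'\|x\|^2/2\gamma}\big]<\infty$. Tilting the law of $x$ by this exponential gives another Gaussian law with the same support. Under the tilted law, each difference in the definition of $g$ is a nondegenerate normal variable. Its absolute value raised to the power $1-2\alpha>-1$ is integrable. Letting $\alpha$ increase to $\min\{1,\gamma/\kappa\}$ proves the second claim. ∎

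## C. Proof of Theorem 3

We use the instance of Section 4.2. Write $\theta_1=(u,g)$ and $\theta_2=(y,z)$, and assume that both have norm at most $1$. Let $\ell=\max\{1,\lceil\lambda_e\rceil\}$.

Call an episode a *probe* if $s_2\ne0$ and $a_2=1$. For $s=\pm1$, let $f_s$ be the fraction of past episodes with $(s_1,a_1)=(s,1)$. A history of $n$ episodes is *good* if the following hold, where $q>0$ is defined below.

1. It contains exactly $\ell$ probes, each with noise in $[-1,1]$.
2. Each initial state has frequency in $[0.3,0.4]$.
3. Each cell's noise sum has absolute value at most $n^{2/3}$.
4. $f_1,f_{-1}\ge q/6$.

We study the episode following a good history with $n$ large, and write $\beta$ and $Z$ for its noise parameter and normal vector.

**The design matrices.** The second-stage Gram matrix is $\operatorname{diag}(\ell,l)$ with $l\ge0.3n$. Write the first-stage Gram matrix as $nG$. For any vector $v$,
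$$v^\top Gv\ge1.2v_2^2+0.3\min\{v_1^2,(2v_1+v_2)^2\}\ge c\|v\|^2.$$
In particular, the warm-up is over.

We have $G_{11}\le4$. Let $d\le0.4$ be the absolute difference between the frequencies of the first-stage pairs $(1,0)$ and $(-1,0)$. Then $|G_{12}|/G_{22}\le2d/(d+1.2)\le1/2$. It follows that
$$\zeta_s:=(1,s)\,G^{-1}(1,0)^\top=(G^{-1})_{11}\,(1-sG_{12}/G_{22})\in[1/8,\,C].$$

**The second stage.** Let $\bar\xi$ contain the average noises for the two coordinates. The conditional mean of $\tilde\theta_2-\theta_2$ is
$$\bar\xi+\Lambda_2^{-1}\Gamma_2^{-1}(\mu_2-\theta_2-\bar\xi).$$
Moreover,
$$\Lambda_2^{-1}\preceq\Gamma_2,\qquad(\Lambda_2^{-1})_{11}\ge\frac1{(\Gamma_2^{-1})_{11}+\ell},\qquad(\Lambda_2^{-1})_{22}\le\frac\beta l.$$
So $\tilde y$ has bounded mean, and its variance is bounded above and away from zero. There is therefore a constant $q\in(0,1/2]$ such that each of the events $\tilde y\le-1$ and $\tilde y\ge1$ has conditional probability at least $q$. This constant depends only on the prior and on $\ell$, and condition 4 was not used to obtain it.

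If $\|Z\|\le\log n$, the same bounds give $|\tilde y|=O(\log n)$ and $\tilde z-z=o(1)$.

**The first stage.** Assume $\|Z\|\le\log n$, and put $D(s)=(s\tilde y)^+-(sy)^+$. By (2),
$$\tilde\theta_1=\theta_1+G^{-1}\big(f_1D(1)-f_{-1}D(-1),\,0\big)^\top+o(1),$$
uniformly over good histories.

Restrict to tasks with $0<g<q/72$ and $|u|+|y|<c'g$, for a small constant $c'\le1/2$. For large $n$, the sampled advantage $(s,1)\tilde\theta_1$ of action $0$ at state $s=\pm1$ is then within $g/2$ of
$$g+\zeta_s\big(f_s(s\tilde y)^+-f_{-s}(-s\tilde y)^+\big).$$
This has two consequences.

- If $s\tilde y\ge0$, the advantage is positive. The agent thus reaches $s_2=s$ only when $s\tilde y<0$, and then it chooses $a_2=0$. No probe occurs.
- If $s\tilde y\le-1$, the advantage is at most $3g/2-q/48<0$. The agent chooses $a_1=1$, whose gap is $g+su\ge g/2$.

**Good histories persist.** Let $n_1$ be a large multiple of $6$. The sampled parameters always have full support. So with positive probability, the first $n_1$ episodes have equal initial-state frequencies, $f_{\pm1}=1/6\ge q/3$, exactly $\ell$ probes, and all noises at most $1/n_1$ in absolute value.

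From time $n_1$ on, consider the noise sums, the centered initial-state counts, and the centered counts of the two events $\{s_1=s,\ s\tilde y\le-1\}$. These are martingales with sub-Gaussian increments. By Azuma's inequality and a union bound over $n$, the following has conditional probability at least $1/2$ when $n_1$ is large: for every $n\ge n_1$, all of these martingales are at most $n^{2/3}/2$ in absolute value, and $\|Z_{n+1}\|\le\log n$.

After a good history, each event $\{s_1=s,\ s\tilde y\le-1\}$ has conditional probability at least $q/3$. Induction using the two consequences above shows that every later history is good. Regret therefore grows linearly with positive probability.

This holds for every task in a nonempty open set of parameters, so Fatou's lemma gives $\liminf_N\mathrm{BR}_N/N>0$. The argument also applies with $u=y=z=0$ and no reward noise. In that case all rewards lie in $\{0,g,2g\}\subset[0,1]$. ∎
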